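# A Short Proof of a Corrected Wasserstein-2 Bound for Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Li, Shen and Chou bound the squared Wasserstein-2 ($W_2$) distance between the laws of two scalar stochastic differential equations (SDEs) by the errors in their drift and diffusion functions. We show that their inequality is false as printed. We then prove a corrected inequality, with the same three terms and no additional hypothesis, by two applications of Itô's formula and one completed square. Examples show that each correction is necessary and that the coefficient of the diffusion term is optimal. We also obtain both of their time-discretization theorems from one short argument.

**Keywords:** Wasserstein distance, stochastic differential equation, perturbation bound, self-normalized martingale

## 1 Introduction

When an SDE

$$
dX(t)=f(X(t),t)\,dt+\sigma(X(t),t)\,dB(t),\qquad t\in[0,T], \tag{1}
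$$

is learned from data, its coefficients are recovered only approximately, and one needs to know how far this moves the law of the solution. The main theorem of Xia et al. (2024a, Theorem 1) addresses this question in the $W_2$ distance on path space. It places no bound on $\partial_x f$, and instead measures the growth of errors by a random two-time propagator. All references to that paper below are to its arXiv version. We have not compared the journal version (Xia et al., 2025).

Several related bounds are known. Xia et al. (2024b) treat multidimensional jump-diffusions by a Gronwall argument, which is elementary but requires globally Lipschitz coefficients. Birrell (2026) obtains bounds on observables that are uniform in time, also for Lipschitz coefficients. Hutzenthaler and Jentzen (2020) need no global Lipschitz condition. They divide the error by an exponential factor, apply Itô's formula, and remove the factor by Hölder's inequality. Their Theorem 1.2 involves an exponential moment of the integrated positive part of a growth rate, rather than a two-time propagator.

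The difficulty with a propagator from time $s$ to time $t$ is that it depends on the noise after time $s$. It therefore cannot be placed inside an Itô integral. Hudde et al. (2018) handle such anticipating integrals with Malliavin calculus, and Dause et al. (2026) use rough stochastic calculus.

In this paper, we avoid anticipating integrals altogether. We follow the normalization strategy of Hutzenthaler and Jentzen, but divide by a running integral of the fourth power of the integrating factor. The growth of this denominator absorbs the Itô correction.

## 2 Definitions and Outline

Let $\hat X$ solve

$$
d\hat X(t)=\hat f(\hat X(t),t)\,dt+\hat\sigma(\hat X(t),t)\,d\hat B(t),\qquad t\in[0,T], \tag{2}
$$

and let $\mu,\hat\mu$ be the laws of the paths of $X,\hat X$.

**Definition 1.** For probability measures $\nu,\nu'$ on a separable Hilbert space,

$$
W_2^2(\nu,\nu'):=\inf\big\{\mathbb E\|Y-Y'\|^2:\ Y\sim\nu,\ Y'\sim\nu'\big\}\in[0,\infty].
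$$

Paths carry the norm $\|Y\|^2=\int|Y(t)|^2dt$.

Besides basic Itô calculus, we use the triangle inequality for $W_2$ (Clement and Desch, 2008), and only in Theorem 2. Our results are as follows.

1. In Section 3, we state the corrected form of the main bound of Xia et al. (2024a). Its complete proof is Appendix A.
2. In Section 4, we recover their Theorems 2 and 3, with an explicit rate in the latter.
3. In Section 5, we show that the printed bound is false, so that no proof of its literal statement exists, and that none of our corrections can be omitted.

## 3 Squared $W_2$ distance and errors in the coefficients

Suppose that $f,\hat f,\sigma,\hat\sigma$ are continuously differentiable, and that $X,\hat X$ are scalar solutions on $[0,T]$ with the same initial law. Let $\tilde X$ solve Eq. (2) with $B$ in place of $\hat B$ and with $\tilde X(0)=X(0)$. The coefficients are locally Lipschitz, so $\tilde X$ is well defined and has law $\hat\mu$. Write

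$$
Z=X-\tilde X,\qquad u(t)=(f-\hat f)(\tilde X(t),t),\qquad v(t)=(\sigma-\hat\sigma)(\tilde X(t),t),
$$

$$
a(t)=\int_0^1\partial_xf(\tilde X(t)+rZ(t),t)\,dr,\qquad b(t)=\int_0^1\partial_x\sigma(\tilde X(t)+rZ(t),t)\,dr .
$$

These processes are continuous and adapted. The difference quotients $a,b$ are the quantities $\partial_xf(\eta_1,t)$ and $\partial_x\sigma(\eta_2,t)$ of Xia et al. (2024a), with the convention $\eta_i(x,x)=x$.

In this notation, their Theorem 1 also assumes that $\partial_x\sigma$ and $\partial_x\hat\sigma$ are bounded, and asserts that

$$
\begin{aligned}
W_2^2(\mu,\hat\mu)\le{}&3\int_0^T\mathbb E\Big[\int_0^tH^2(s,t)\,ds\Big]dt\;\Big(\mathbb E\int_0^Tu^2ds+\mathbb E\int_0^Tb^2v^2ds\Big)\\
&+3\int_0^T\Big(\mathbb E\int_0^tH^4(s,t)\,ds\Big)^{1/2}dt\;\Big(\mathbb E\int_0^Tv^4ds\Big)^{1/2},
\end{aligned} \tag{3}
$$

where $H(s,t)=\exp\big[\int_s^t(a-b^2)\,dr+\int_s^tb\,dB\big]$.

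Three steps in the derivation of Eq. (3) fail. The integrating factor should contain $b^2/2$ rather than $b^2$. The expectation of a product is replaced by a product of expectations. Finally, the Itô isometry is applied to $H(s,t)v(s)$, which is not adapted in $s$. The following theorem repairs all three.

**Theorem 1.** In the setting above, with no bound on any derivative, let

$$
G(s,t):=\exp\Big[\int_s^t\big(a-\tfrac12b^2\big)dr+\int_s^tb\,dB\Big]
$$

and, with $0\cdot\infty=0$,

$$
\begin{aligned}
I_1&:=\int_0^T\mathbb E\Big[\int_0^tG^2(s,t)\,ds\int_0^Tu^2ds\Big]dt,\\
I_2&:=\int_0^T\mathbb E\Big[\int_0^tG^2(s,t)\,ds\int_0^Tb^2v^2ds\Big]dt,\\
I_3&:=\int_0^T\Big(\mathbb E\int_0^tG^4(s,t)\,ds\Big)^{1/2}dt\;\Big(\mathbb E\int_0^Tv^4ds\Big)^{1/2}.
\end{aligned}
$$

Then

$$
W_2(\mu,\hat\mu)\le\sqrt{I_1}+\sqrt{I_2}+\sqrt{3I_3}. \tag{4}
$$

In particular, $W_2^2(\mu,\hat\mu)\le3I_1+3I_2+9I_3$.

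Appendix A contains the proof. When $f=\hat f$ and $\sigma$ does not depend on $x$, we have $G=H$ and $I_1=I_2=0$. In that case Eq. (4) is exactly Eq. (3), including its constant.

Theorem 1 also gives a bound in product form with the original kernel $H$. Suppose that $|\partial_x\sigma|\le\beta$, so that $G\le e^{\beta^2T/2}H$. Apply the Cauchy–Schwarz inequality to the two inner time integrals in $I_1$ and $I_2$, and then to the expectation. This yields

$$
\begin{aligned}
W_2^2(\mu,\hat\mu)\le{}&3e^{\beta^2T}\int_0^T\Big(\mathbb E\int_0^tH^4(s,t)\,ds\Big)^{1/2}dt\\
&\times\Big[T\Big(\mathbb E\int_0^Tu^4ds\Big)^{1/2}+(\beta^2T+3)\Big(\mathbb E\int_0^Tv^4ds\Big)^{1/2}\Big].
\end{aligned}
$$

Hence the conclusion that Xia et al. draw from their theorem holds under exactly their assumptions: if $\mathbb E\int_0^tH^4ds$ stays uniformly bounded while $\hat f\to f$ and $\hat\sigma\to\sigma$ uniformly, then $W_2(\mu,\hat\mu)\to0$.

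## 4 Finite-dimensional and time-decoupled distances

In this section, Eqs. (1) and (2) are $d$-dimensional and are driven by $m$-dimensional Brownian motions. No smoothness is assumed, and the initial laws may differ.

Put $\Delta t=T/N$, $t_i=i\Delta t$ and $J_i=[t_i,t_{i+1})$. Let $X_N$ be the process equal to $X(t_i)$ on $J_i$. We write $\mu_N$, $\mu(t)$ and $\boldsymbol\mu_i$ for the laws of $X_N$, $X(t)$ and $X|_{J_i}$, and set

$$
F:=\mathbb E\int_0^T|f(X(t),t)|^2dt,\qquad \Sigma:=\mathbb E\int_0^T|\sigma(X(t),t)|^2dt,
$$

with the Frobenius norm on matrices. Hats denote the same objects for $\hat X$. The time-decoupled distance and its discretization are

$$
\tilde W_2^2(\mu,\hat\mu):=\int_0^TW_2^2(\mu(t),\hat\mu(t))\,dt,\qquad S_N^2:=\sum_{i=0}^{N-1}W_2^2(\mu(t_i),\hat\mu(t_i))\,\Delta t .
$$

**Theorem 2.** Suppose that $F,\Sigma,\hat F,\hat\Sigma$ are finite, and let

$$
\varepsilon_N:=\sqrt{2\Delta t}\,\Big(\sqrt{F\Delta t+\Sigma}+\sqrt{\hat F\Delta t+\hat\Sigma}\Big).
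$$

If $W_2(\mu(0),\hat\mu(0))<\infty$, then all distances below are finite, and

$$
\begin{gathered}
|W_2(\mu,\hat\mu)-W_2(\mu_N,\hat\mu_N)|\le\varepsilon_N,\\
\Big|\Big(\sum_{i=0}^{N-1}W_2^2(\boldsymbol\mu_i,\hat{\boldsymbol\mu}_i)\Big)^{1/2}-S_N\Big|\le\varepsilon_N,\qquad
|\tilde W_2(\mu,\hat\mu)-S_N|\le\varepsilon_N .
\end{gathered} \tag{5}
$$

Otherwise, all the quantities compared in Eq. (5) are infinite.

Appendix B contains the proof. The first inequality gives Theorem 2 of Xia et al. (2024a), where the factor $2$ in $\varepsilon_N$ is $m+1$. The argument for it is theirs.

Our observation is that the same argument proves the other two inequalities. These give their Theorem 3, once the square missing from their Eq. (23) is restored as in their own proof. Their sums start at $i=1$, which does not affect the limits. Neither their comparison of refined grids nor their additional condition (22) is needed. The rate $O(\sqrt{\Delta t})$ was obtained by Xia et al. (2024b) under a further bound on each subinterval.

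## 5 Counterexamples

The coefficients in all three examples satisfy the hypotheses of Xia et al. (2024a, Theorem 1). We first show that $H$ cannot take the place of $G$, whatever absolute constants are used.

**Example 1.** Let $T=1$, $X(0)=0$, $f=0$, $\hat f=1$ and $\sigma=\hat\sigma=\sqrt\lambda\,x$ with $\lambda>0$. Then $X\equiv0$, $a=0$, $b=\sqrt\lambda$, $u=-1$ and $v=0$. Since

$$
\mathbb EH^2(s,t)=e^{-2\lambda(t-s)}\,\mathbb Ee^{2\sqrt\lambda(B(t)-B(s))}=1,
$$

the right side of Eq. (3) equals $3/2$ for every $\lambda$.

On the other hand, $\mathbb E\tilde X(t)=t$, so $g(t)=\mathbb E\tilde X^2(t)$ solves $g'=2t+\lambda g$ with $g(0)=0$. Because $\mu$ is a point mass,

$$
W_2^2(\mu,\hat\mu)=\int_0^1g\,dt=\frac{2}{\lambda^3}\Big(e^\lambda-1-\lambda-\frac{\lambda^2}2\Big).
$$

This exceeds $22$ at $\lambda=9$ and is unbounded in $\lambda$. As $u$ is constant, the placement of the expectations plays no role here.

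Next, we show that the expectation in $I_1$ cannot be factored, even when $G=H$.

**Example 2.** Let $T=1$, $\sigma=\hat\sigma=0$ and $k>0$. Choose a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Set $f(x)=kx\chi(x)$ and $\hat f=f+\chi$. Let $X(0)=0$ with probability $p=e^{-2k}$, and $X(0)=-1$ otherwise. In both cases $X$ is constant.

On $\{X(0)=-1\}$, we have $\tilde X\equiv-1$, $u=0$ and $H=1$. On $\{X(0)=0\}$, we have $\tilde X(t)=(e^{kt}-1)/k\ge kt^2/2$, $u=-1$ and $H\le e^k$. The right side of Eq. (3) is therefore at most $\frac32(1+pe^{2k})p=3p$. Since $X\le0$, the positive paths of $\hat X$ contribute to the cost of every coupling, and

$$
W_2^2(\mu,\hat\mu)\ge p\int_0^1\Big(\frac{kt^2}2\Big)^2dt=\frac{pk^2}{20}.
$$

The ratio of the two sides of Eq. (3) is thus unbounded in $k$.

Finally, the constants in Eq. (3) are still too small after these two corrections.

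**Example 3.** In Appendix C, we construct two families of SDEs with $b=0$, and hence with $G=H$ and $I_2=0$. In the first, $I_1=0$ and $W_2^2/I_3$ comes arbitrarily close to $3$. The coefficient $\sqrt3$ in Eq. (4) is therefore optimal. The second contains SDEs with $W_2^2>3(I_1+I_2+I_3)$.

## 6 Summary and Conclusions

The main inequality of Xia et al. (2024a) needs a different exponent, a joint expectation and a larger constant. With these changes it has a short proof within ordinary Itô calculus, and the convergence statement that motivates the $W_2$ loss remains valid.

We have not determined the least $C$ for which $W_2^2\le C(I_1+I_2+I_3)$ always holds. Appendix C and Eq. (4) give $32/9\le C\le5$. It would also be useful to extend Theorem 1 to systems, where the propagator is a matrix.

## Appendix A. Proof of Theorem 1

As in Xia et al. (2024a), we use the coupling $(X,\tilde X)$ and variation of constants. Put $w(t)=1/G(0,t)$, so that $G(s,t)=w(s)/w(t)$. We have

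$$
dZ=(aZ+u)\,dt+(bZ+v)\,dB,\qquad dw=w\big[(b^2-a)\,dt-b\,dB\big].
$$

Itô's product rule gives $d(wZ)=w(u-bv)\,dt+wv\,dB$. Since $Z(0)=0$,

$$
Z(t)=\int_0^tG(s,t)\,u\,ds-\int_0^tG(s,t)\,bv\,ds+\frac{U(t)}{w(t)},\qquad U(t):=\int_0^twv\,dB. \tag{6}
$$

By the Cauchy–Schwarz inequality in $s$, the first two terms have norms at most $\sqrt{I_1}$ and $\sqrt{I_2}$ in $L^2(dt\otimes\mathbb P)$.

For the third term, let $Q(t)=\int_0^tw^4ds$, fix $\epsilon>0$, and put $y=w^2U^2/(\epsilon+Q)$. By Itô's formula,

$$
d\,\frac{U^4}{\epsilon+Q}=(6yv^2-y^2)\,dt+\frac{4U^3wv}{\epsilon+Q}\,dB,
$$

and $6yv^2-y^2=9v^4-(y-3v^2)^2\le9v^4$. Stop along a localizing sequence for the stochastic integral and take expectations. Fatou's lemma removes the stopping, and letting $\epsilon\downarrow0$ gives

$$
\mathbb E\,\frac{U^4(t)}{Q(t)}\le9\,\mathbb E\int_0^tv^4ds,\qquad t>0. \tag{7}
$$

Since $Q(t)/w^4(t)=\int_0^tG^4(s,t)\,ds$, the Cauchy–Schwarz inequality yields

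$$
\mathbb E\,\frac{U^2(t)}{w^2(t)}\le\Big(\mathbb E\,\frac{Q(t)}{w^4(t)}\Big)^{1/2}\Big(\mathbb E\,\frac{U^4(t)}{Q(t)}\Big)^{1/2}\le3\Big(\mathbb E\int_0^tG^4(s,t)\,ds\Big)^{1/2}\Big(\mathbb E\int_0^Tv^4ds\Big)^{1/2}.
$$

Thus the third term of Eq. (6) has norm at most $\sqrt{3I_3}$. As $W_2(\mu,\hat\mu)\le\|Z\|_{L^2(dt\otimes\mathbb P)}$, adding the three bounds proves Eq. (4). ∎

For $w\equiv1$, Eq. (7) is the classical fourth-moment bound for Itô integrals (see Zakai, 1967). Completing the square in this way is familiar from proofs of Hardy's inequality. For other moment bounds on martingales with a random normalization, see de la Peña et al. (2004).

## Appendix B. Proof of Theorem 2

For $r\le t$, the Cauchy–Schwarz inequality and the Itô isometry give

$$
\mathbb E|X(t)-X(r)|^2\le2(t-r)\,\mathbb E\int_r^t|f|^2ds+2\,\mathbb E\int_r^t|\sigma|^2ds. \tag{8}
$$

Take $r=t_i$, integrate over $t\in J_i$, and sum over $i$. This gives $\mathbb E\|X-X_N\|^2\le2\Delta t\,(F\Delta t+\Sigma)$, and likewise for $\hat X$.

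For $Y,Y'$ among $X,X_N,\hat X,\hat X_N$, and with $\mathcal L$ denoting the law, define

$$
D_1^2=W_2^2(\mathcal LY,\mathcal LY'),\qquad
D_2^2=\sum_iW_2^2\big(\mathcal L(Y|_{J_i}),\mathcal L(Y'|_{J_i})\big),\qquad
D_3^2=\int_0^TW_2^2\big(\mathcal LY(t),\mathcal LY'(t)\big)\,dt.
$$

The last integrand is continuous on each $J_i$ by Eq. (8). Each $D_j$ satisfies the triangle inequality, by that for $W_2$ and by Minkowski's inequality. Using the joint law of $X$ and $X_N$ as the coupling gives $D_j^2(X,X_N)\le\mathbb E\|X-X_N\|^2$, and likewise for $\hat X$. Hence

$$
D_j(X,\hat X)\le D_j(X_N,\hat X_N)+\varepsilon_N,\qquad D_j(X_N,\hat X_N)\le D_j(X,\hat X)+\varepsilon_N .
$$

Since $D_2(X_N,\hat X_N)=D_3(X_N,\hat X_N)=S_N$, these are the three inequalities in Eq. (5).

The case $N=1$ compares $W_2(\mu,\hat\mu)$ and $\tilde W_2(\mu,\hat\mu)$ with $\sqrt T\,W_2(\mu(0),\hat\mu(0))$. Together with the inequalities just proved, this gives the claims about finiteness. ∎

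In the finite case, the terms with $i=0$ tend to zero. Indeed, the same comparison on $J_0$ gives $W_2(\boldsymbol\mu_0,\hat{\boldsymbol\mu}_0)\le\sqrt{\Delta t}\,W_2(\mu(0),\hat\mu(0))+\varepsilon_N$.

## Appendix C. Details of Example 3

We let an error accumulate on $[0,L]$ and then amplify it by a factor that depends on its size.

Let $T=L+1$ and $K\ge1$. Choose a smooth nondecreasing function $\rho$ that vanishes on $[0,L]$, is positive on $(L,T]$, and has $\int_0^T\rho^2dt=1$. The maps

$$
\psi_t(x)=x\big(1+K\rho(t)\sqrt{1+x^2}\big)
$$

are diffeomorphisms of $\mathbb R$. The relation $f(\psi_t(x),t)=\partial_t\psi_t(x)$ therefore defines a smooth drift, which vanishes for $t\le L$ and at $x=0$. For smooth functions $\alpha,\theta$ vanishing on $[L,T]$, set

$$
X(0)=0,\qquad\sigma=0,\qquad\hat f=f+\alpha(t)(1+x),\qquad\hat\sigma=\theta(t)(1+x).
$$

Then $X\equiv0$ and $b=0$. On $[0,L]$, the process $M=1+\tilde X$ is a geometric Brownian motion with $dM=M(\alpha\,dt+\theta\,dB)$, and $u=-\alpha M$, $v=-\theta M$. Put $\xi=M(L)-1$ and $Y=\sqrt{1+\xi^2}$. For $t\ge L$, we have $u=v=0$ and $\tilde X(t)=\psi_t(\xi)$. It follows that $a(t)=\partial_t\log(1+K\rho(t)Y)$ on $[0,T]$, so

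$$
G(s,t)=\frac{1+K\rho(t)Y}{1+K\rho(s)Y}.
$$

As $K\to\infty$, $G(s,t)/K\to\rho(t)Y\mathbf 1_{\{s\le L\}}$, and $G/K\le1+\rho(T)Y$. Since $\mu$ is a point mass and $M$ has all moments, dominated convergence gives

$$
\frac{W_2^2}{K^2}\to\mathbb E[\xi^2Y^2],\qquad
\frac{I_1}{K^2}\to L\,\mathbb E\Big[Y^2\!\int_0^L\!\alpha^2M^2ds\Big],\qquad
\frac{I_3}{K^2}\to\Big(L\,\mathbb EY^4\;\mathbb E\!\int_0^L\!\theta^4M^4ds\Big)^{1/2}. \tag{9}
$$

Joint moments of $M$ are exponentials of integrals of $\alpha$ and $\theta^2$. The three limits are therefore continuous under bounded almost everywhere convergence of $\alpha,\theta$. By using smooth cutoffs near $L$, we may evaluate them at

$$
\alpha(t)=\frac c{1+t},\qquad\theta^2(t)=\frac q{1+t}\qquad(t<L),
$$

where $4c+6q=2$ and $\gamma:=2c+q<1$. For this choice,

$$
\mathbb EM^2(s)=(1+s)^\gamma,\qquad\mathbb EM^4(s)=(1+s)^2,\qquad\mathbb E[M^2(s)M^2(L)]=(1+s)^{2-\gamma}(1+L)^\gamma .
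$$

Both $\xi$ and $Y$ are within $2$ of $M(L)$, so $\mathbb E[\xi^2Y^2]\sim\mathbb EY^4\sim L^2$ as $L\to\infty$. Also $\mathbb E\int_0^L\theta^4M^4ds=q^2L$. Finally, $Y^2\le2+M^2(L)$ gives

$$
\mathbb E\Big[Y^2\int_0^L\alpha^2M^2ds\Big]\le c^2\int_0^L\Big[2(1+s)^{\gamma-2}+\Big(\frac{1+L}{1+s}\Big)^\gamma\Big]ds\le\frac{c^2(L+3)}{1-\gamma}.
$$

After division by $L^2$, the three limits in Eq. (9) are thus $1+o(1)$, at most $c^2/(1-\gamma)+o(1)$, and $q+o(1)$, respectively.

For $(c,q)=(0,\frac13)$, we have $I_1=0$, and $W_2^2/I_3$ approaches $3$. For $(c,q)=(\frac18,\frac14)$, we have

$$
\frac{c^2}{1-\gamma}+q=\frac1{32}+\frac14=\frac9{32}.
$$

The ratio $W_2^2/(I_1+I_2+I_3)$ can then be made larger than any number below $32/9$, and in particular larger than $3$. ∎
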